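\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\tr}{tr}

\title{An Elementary Analysis of CountSketch with Learned Heavy Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the sketch that stores the rows of large leverage score of an $n\times d$ matrix and hashes the other rows with CountSketch. Li, Lin, Liu, Vakilian and Woodruff~\cite{LLLVW} proved that it is a subspace embedding with a number of buckets nearly linear in $d$. Their proof adapts a chaining argument of Bourgain, Dirksen and Nelson. We give a short proof from first principles, with explicit constants and without the $\polylog(1/\eps)$ factors. Following the recent operator approach to matrix moments, we test the sketch on vectors that are low-degree functions of the sketch itself. The test reduces to three short estimates, which use only orthogonal projections and the Cauchy--Schwarz inequality. No concentration theorem is invoked. One further estimate shows that $O((d+\log(1/\delta))/\eps^2)$ buckets suffice for distortion $\eps$ and failure probability $\delta$.
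\end{abstract}

\section{Introduction}

Li, Lin, Liu, Vakilian and Woodruff~\cite{LLLVW} asked how much is gained by learning where the non-zero entries of a CountSketch should go. For second-order optimization on a matrix $A\in\R^{n\times d}$, the goal is a \emph{subspace embedding}: a matrix $S$ that changes the squared length of every vector in the column space of $A$ by a factor of at most $1\pm\eps$. With random positions, $O(d^2/(\delta\eps^2))$ rows achieve this with probability $1-\delta$~\cite{CW,MM,NN}. The quadratic dependence on $d$ comes from collisions between rows of large leverage score, and learned positions can prevent those collisions.

\paragraph{Heavy-Row CountSketch of~\cite{LLLVW}.}
An oracle supplies a set $I\subseteq[n]$ that includes every row of $A$ with leverage score at least $\nu$. Each row in $I$ gets a private bucket, and the others are hashed at random into $m$ further buckets. After reordering the rows,
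\begin{equation}\label{eq:S}
S=\begin{pmatrix}\mathrm{Id}_{|I|}&0\\0&S'\end{pmatrix},
\end{equation}
where $S'$ is a CountSketch with $m$ rows. The main quantitative guarantee of that paper, \cite[Theorem~6.1]{LLLVW}, takes $\nu=\eps/d$. It says that $S$ is a subspace embedding with probability at least $1-\delta$ when
\begin{equation}\label{eq:old}
m=\Omega\Big(\frac{d}{\eps^2}\Big(\polylog\frac1\eps+\log\frac1\delta\Big)\Big),\qquad
\delta\le\frac1m,\qquad
d=\Omega\Big(\frac1\eps\polylog\Big(\frac1\eps\Big)\log^2\frac1\delta\Big).
\end{equation}
The proof lists the changes to be made in the proof of \cite[Theorem~5]{BDN}. That argument rests on a chaining bound for suprema of chaos processes, entropy estimates, symmetrization and the non-commutative Khintchine inequality.

\paragraph{Our Results.}
We give a self-contained proof of this theorem, for the same distribution of $S$ and with both $\polylog(1/\eps)$ factors removed (Section~\ref{sec:main}). The inequalities it uses are those of Cauchy--Schwarz, Bessel and Markov. It needs no net, chaining, decoupling, Gaussian comparison, matrix concentration inequality or enumeration of graphs, and it never bounds the load of a bucket. The whole argument is in Appendices~\ref{app:facts}--\ref{app:main}.

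We then sharpen one line of the proof and obtain $m=O((d+\log(1/\delta))/\eps^2)$ (Section~\ref{sec:additive}). An additive dependence on $\log(1/\delta)$ is announced in the introduction of~\cite{LLLVW}, whereas \eqref{eq:old} contains the product $d\log(1/\delta)$. The results of~\cite{LLLVW} on low-rank approximation are separate, and we do not treat them.

\paragraph{Additional Related Work.}
Two other analyses apply to CountSketch when the leverage scores are small. Cartis, Fiala and Shao~\cite{CFS} combine a net with a sharp tail bound for feature hashing. They need leverage scores of order $\eps/d^2$, up to logarithms, and so do not reach the threshold $\eps/d$. Chenakkod, Derezi\'nski and Dong~\cite[Theorem~3.10]{CDD} analyze a sketch that becomes CountSketch when the scores are below $\eps/\polylog(d/(\eps\delta))$. This threshold has a better dependence on $\eps$ than the one in our Theorem~\ref{thm:additive}. Their proof uses decoupling, cumulants and comparison with a Gaussian matrix.

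The method we use is not new. The closest work is Heidary's proof of the Nelson--Nguyen conjecture~\cite{Hei}, which bounds matrix moments by restricting a multiplication operator to the low levels of a Fock space. That theorem concerns sketches with $\Theta(\log(d/\delta)/\eps)$ non-zeros per column and arbitrary leverage scores. Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang~\cite{BKNPW} develop a general Fock space approach to matrix concentration, and a formulation through low-degree polynomials appears in~\cite{TS}. Our split of the sketched vector into three parts is a form of the classical split into creation, annihilation and preservation operators~\cite{AB}.

Our contribution is a direct way to carry out this method for CountSketch. The proof in~\cite{Hei} first couples the sketch to a matrix with independent entries, and then expands the Gram error into sixteen kinds of terms. We treat each column as a single variable, so no coupling is needed. We also split the sketched vector before squaring it, and small leverage scores make two of its three parts small.

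\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.} We write $x\cdot y$ and $|x|$ for the Euclidean inner product and norm, taken entrywise for matrices. The operator norm is $\norm{\cdot}_{\op}$, the column space of $A$ is $\col(A)$, and $e_1,e_2,\dots$ are the standard basis vectors. For random scalars, vectors or matrices we put
\[
\ip{f}{g}=\E[f\cdot g],\qquad \norm{f}^2=\E|f|^2 .
\]
Logarithms are in base $2$. The indices $i$ and $j$ always range over $[n]\setminus I$.

\medskip
\noindent\textbf{CountSketch.} The columns $s_i$ of $S'$ are independent and uniform on $\{\pm e_1,\dots,\pm e_m\}$. Thus
\[
|s_i|=1,\qquad \E s_i=0,\qquad \E\, s_is_i^\top=\mathrm{Id}_m/m .
\]
Every random variable below is a function of these columns. The probability space is finite, so our function spaces are finite-dimensional.

\medskip
\noindent\textbf{Leverage Scores.} Let the columns of $U\in\R^{n\times d}$ be an orthonormal basis of $\col(A)$, padded with zero columns if $A$ has rank less than $d$. Let $u_i\in\R^d$ be the $i$-th row of $U$. The $i$-th leverage score of $A$ is $|u_i|^2$, so the rows outside $I$ satisfy
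\begin{equation}\label{eq:u}
|u_i|^2\le\nu,\qquad \sum_i|u_i|^2\le d,\qquad \sum_i(u_i\cdot y)^2\le|y|^2\quad\text{for all }y\in\R^d .
\end{equation}

\medskip
\noindent\textbf{The Error Matrix.} Each $x\in\col(A)$ can be written as $Uy$ with $|y|=|x|$. The coordinates in $I$ are kept exactly, so
\begin{equation}\label{eq:M}
|Sx|^2-|x|^2=\Big|\sum_i s_i\,(u_i\cdot y)\Big|^2-\sum_i(u_i\cdot y)^2=y\cdot My,
\qquad M:=\sum_{i\ne j}(s_i\cdot s_j)\,u_iu_j^\top .
\end{equation}
The second equality holds for every $y\in\R^d$. It suffices to show that the symmetric matrix $M$ has $\norm{M}_{\op}\le\eps$.

\medskip
\noindent\textbf{Averaging and Degree.} Let $\E_i f$ be the average of $f$ over $s_i$ with the other columns fixed, and let $\D_if=f-\E_if$. The operators $\E_i$ and $\D_i$ are commuting orthogonal projections. In particular,
\begin{equation}\label{eq:swap}
\ip{\E_if}{\E_jg}=\ip{\E_jf}{\E_ig},
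\end{equation}
because both sides equal $\ip{f}{\E_i\E_jg}$. We say that $f$ has \emph{degree at most $k$} if it is a sum of functions that each depend on at most $k$ columns. Applying $\E_i$ or $\D_i$ does not increase the degree. The following facts are standard, and the first goes back to the Hoeffding--Efron--Stein decomposition~\cite{ES}. We prove them in Appendix~\ref{app:facts}.

\begin{lemma}\label{lem:facts}
Suppose that $f$ and all the $z_i$ have degree at most $k$, and that $g$ is scalar-valued. Then
\[
\textup{(a)}\ \sum_i\norm{\D_if}^2\le k\norm{f}^2,\qquad
\textup{(b)}\ \Big\lVert\sum_i\D_iz_i\Big\rVert^2\le k\sum_i\norm{z_i}^2,\qquad
\textup{(c)}\ \norm{\E_i[s_ig]}\le\frac{\norm{\D_ig}}{\sqrt m}.
\]
\end{lemma}

\section{Description of Our Approach}\label{sec:approach}

A fixed vector $y$ has $\E[y\cdot My]=0$. The difficulty is that the worst vector depends on the sketch. We handle this in two stages: (1) show that a vector depending on the sketch with low degree still has small expected error, and (2) show that such vectors are the only ones that need to be tested.

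\medskip
\noindent\textbf{Stage 1: Testing Low-Degree Vectors.} Let $f$ be a random vector in $\R^d$ of low degree. Its sketch is $\sum_is_ig_i$, where $g_i=u_i\cdot f$. By Lemma~\ref{lem:facts}(a), the columns have small total influence on $f$. Since $u_i$ is short, $g_i$ then depends very little on its own column $s_i$, and we can replace it by $\E_ig_i$. After this replacement the summands are almost orthogonal. This gives the next lemma, which is proved in Appendix~\ref{app:test}.

\begin{lemma}\label{lem:test}
Let $k\ge1$ be an integer, and suppose that $\rho:=\sqrt{dk/m}+k\sqrt\nu\le1/4$. Then $|\ip{f}{Mf}|\le3\rho\norm{f}^2$ for every $\R^d$-valued $f$ of degree at most $k$.
\end{lemma}

\noindent\textbf{Stage 2: Bounding the Operator Norm.} The power method detects a large eigenvalue of $M$ in logarithmically many steps, and each step raises the degree by at most $2$. Hence all of its iterates are covered by Stage~1. The proof of the resulting lemma is in Appendix~\ref{app:power}.

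\begin{lemma}\label{lem:power}
Let $k\ge2$ be even and let $\eta>0$. Suppose that $|\ip{f}{Mf}|\le\eta\norm{f}^2$ for every $\R^d$-valued $f$ of degree at most $k$. Then $\Pr\{\norm{M}_{\op}>2\eta\}\le d\,2^{-k}$.
\end{lemma}

\section{Sketch Analysis: Subspace Embedding}\label{sec:main}

Taking $k\approx\log(d/\delta)$ in the two lemmas gives the theorem of~\cite{LLLVW}. The parameters are checked in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $A\in\R^{n\times d}$, $\eps\in(0,1)$ and $\delta\in(0,1/2]$. Let $I$ contain every row of $A$ with leverage score at least $\nu=\eps/d$. Suppose that
\[
m\ge\frac{576\,d}{\eps^2}\log\frac1\delta,\qquad \delta\le\frac1m,\qquad d\ge\frac{2304}{\eps}\log^2\frac1\delta .
\]
Then the matrix $S$ in \eqref{eq:S}, which has $m+|I|$ rows, satisfies
\begin{equation}\label{eq:goal}
\Pr\Big\{\exists x\in\col(A):\ \big||Sx|^2-|x|^2\big|>\eps|x|^2\Big\}\le\delta .
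\end{equation}
In particular, for $\delta=1/m$ the condition on $m$ is met with $m=O((d/\eps^2)\log(2d/\eps))$.
\end{theorem}

\begin{remark}
The hypotheses are those in \eqref{eq:old} with the $\polylog(1/\eps)$ factors deleted. The failure event in \cite[Theorem~6.1]{LLLVW} is printed with $\forall x$. We prove the intended and stronger statement with $\exists x$, which is the form in \cite[Lemma~E.3]{LLLVW}. We read the condition on $m$ as a lower bound, as does the restatement in \cite[Appendix~E.2]{LLLVW}.
\end{remark}

\section{Sketch Analysis: Additive Sketch Length}\label{sec:additive}

This section is not needed for Theorem~\ref{thm:main}. The product $dk$ in Lemma~\ref{lem:test} comes from a single use of the triangle inequality. A second use of \eqref{eq:swap} replaces it by $d+k$. This step is our version of the shared-factor inequality of \cite[Lemma~4.1]{Hei}, and it works for the same reason. The proof is in Appendix~\ref{app:additive}.

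\begin{theorem}\label{thm:additive}
Let $A\in\R^{n\times d}$ and $\eps,\delta\in(0,1)$, and let $k$ be the least even integer with $k\ge\log(d/\delta)$. Let $I$ contain every row of $A$ with leverage score at least $\nu$. If
\[
m\ge\frac{144(d+k)}{\eps^2}\qquad\text{and}\qquad\nu\le\frac{\eps^2}{144k^2},
\]
then the matrix $S$ in \eqref{eq:S} satisfies \eqref{eq:goal}.
\end{theorem}

For $\nu=\eps/d$ and $\delta\le1/d$, the condition on $\nu$ follows from the lower bound on $d$ in Theorem~\ref{thm:main}. In that range, if $|I|\le d\polylog(1/\eps)/\eps^2$, then $S$ has $O((d\polylog(1/\eps)+\log(1/\delta))/\eps^2)$ rows in total. This is the sketch length announced in~\cite{LLLVW}.

\appendix

\section{Sketch Analysis: Proofs}

\subsection{Proof of Lemma~\ref{lem:facts}}\label{app:facts}

\begin{proof}
(a) The projections $\D_i$ commute, so they have a common orthonormal eigenbasis, with eigenvalues $0$ and $1$. A function of at most $k$ columns is killed by all but at most $k$ of them. It therefore lies in the span of the eigenvectors of $\sum_i\D_i$ with eigenvalue at most $k$. By linearity so does $f$, and $\sum_i\norm{\D_if}^2=\ip{f}{\sum_i\D_if}\le k\norm{f}^2$.

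(b) The sum $z=\sum_i\D_iz_i$ has degree at most $k$. By Cauchy--Schwarz and (a),
\[
\norm{z}^2=\sum_i\ip{\D_iz}{z_i}\le\sqrt k\,\norm{z}\Big(\sum_i\norm{z_i}^2\Big)^{1/2}.
\]

(c) Since $\E s_i=0$, we have $\E_i[s_ig]=\E_i[s_i\D_ig]$. The coordinates of $\sqrt m\,s_i$ are orthonormal functions of $s_i$, so Bessel's inequality gives $m\,|\E_i[s_i\D_ig]|^2\le\E_i[(\D_ig)^2]$. Now average over the other columns.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:test}}\label{app:test}

\begin{proof}
Assume that $\norm{f}=1$ and put $g_i=u_i\cdot f$. Each $g_i$ has degree at most $k$, and $\norm{\D_ig_i}\le|u_i|\,\norm{\D_if}$. By \eqref{eq:u}, Lemma~\ref{lem:facts}(a) and Cauchy--Schwarz,
\begin{equation}\label{eq:g}
\sum_i\norm{g_i}^2\le1,\qquad \sum_i\norm{\D_ig_i}^2\le k\nu,\qquad \sum_i\norm{\D_ig_i}\le\sqrt{dk}.
\end{equation}
Put $z_i=s_i\D_ig_i$, and split the sketched vector as
\[
\sum_is_ig_i=\underbrace{\sum_is_i\E_ig_i}_{a}+\underbrace{\sum_i\E_iz_i}_{b}+\underbrace{\sum_i\D_iz_i}_{c}.
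\]

\noindent\textbf{The part $a$ has almost the right length.} The diagonal terms of $\norm{a}^2$ are $\norm{\E_ig_i}^2=\norm{g_i}^2-\norm{\D_ig_i}^2$. For $i\ne j$, move $s_j$ inside $\E_i$ and $s_i$ inside $\E_j$, and then apply \eqref{eq:swap}:
\[
\E\big[(s_i\cdot s_j)(\E_ig_i)(\E_jg_j)\big]
=\ip{\E_i[s_jg_i]}{\E_j[s_ig_j]}
=\ip{\E_j[s_jg_i]}{\E_i[s_ig_j]}.
\]
By Lemma~\ref{lem:facts}(c), this is at most $(\norm{\D_jg_i}^2+\norm{\D_ig_j}^2)/(2m)$ in absolute value. By Lemma~\ref{lem:facts}(a), these bounds sum over $i\ne j$ to at most $(k/m)\sum_i\norm{g_i}^2$. Hence \eqref{eq:g} gives
\[
\Big|\norm{a}^2-\sum_i\norm{g_i}^2\Big|\le k\nu+\frac km\le\rho^2,
\qquad\text{and so}\qquad \norm{a}\le1+\rho .
\]

\noindent\textbf{The part $b$ is small.} We have $\E_iz_i=\E_i[s_ig_i]$. By the triangle inequality, Lemma~\ref{lem:facts}(c) and \eqref{eq:g},
\begin{equation}\label{eq:b}
\norm{b}\le\frac1{\sqrt m}\sum_i\norm{\D_ig_i}\le\sqrt{dk/m}.
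\end{equation}

\noindent\textbf{The part $c$ is small.} Write $g_i$ as a sum of functions of at most $k$ columns. The operator $\D_i$ kills those that do not involve $s_i$, and multiplying the others by $s_i$ brings in no new column. So $z_i$ has degree at most $k$. Since $\norm{z_i}=\norm{\D_ig_i}$, Lemma~\ref{lem:facts}(b) and \eqref{eq:g} give $\norm{c}\le k\sqrt\nu$.

\medskip
Thus $\norm{b+c}\le\rho$. Taking $y=f$ in \eqref{eq:M} and averaging, we conclude that
\[
|\ip{f}{Mf}|=\Big|\norm{a+b+c}^2-\sum_i\norm{g_i}^2\Big|\le\rho^2+2(1+\rho)\rho+\rho^2\le3\rho .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:power}}\label{app:power}

\begin{proof}
The bilinear form $\ip{h}{Mf}$ is symmetric, so the hypothesis gives $|\ip{h}{Mf}|\le\eta\norm{h}\norm{f}$ for all $f,h$ of degree at most $k$. Taking $h=Mf$ shows that $\norm{Mf}\le\eta\norm{f}$ whenever $f$ and $Mf$ both have degree at most $k$. Each summand of $M$ depends on two columns, so $M^te_\ell$ has degree at most $2t$. By induction, $\norm{M^{k/2}e_\ell}\le\eta^{k/2}$. Therefore
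\[
\E\norm{M}_{\op}^k\le\E\tr M^k=\sum_{\ell=1}^d\norm{M^{k/2}e_\ell}^2\le d\,\eta^k,
\]
and Markov's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $k$ be the least even integer with $k\ge\log(d/\delta)$. Since $d\le m\le1/\delta$ and $\delta\le1/2$, we have $2\le k\le2\log(1/\delta)+2\le4\log(1/\delta)$. The hypotheses on $m$ and $d$ now give
\[
\sqrt{dk/m}\le\eps/12\qquad\text{and}\qquad k\sqrt\nu=k\sqrt{\eps/d}\le\eps/12,
\]
so $\rho\le\eps/6$. By Lemma~\ref{lem:test}, we may apply Lemma~\ref{lem:power} with $\eta=\eps/2$. Thus $\Pr\{\norm{M}_{\op}>\eps\}\le d\,2^{-k}\le\delta$, and \eqref{eq:goal} follows from \eqref{eq:M}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:additive}}\label{app:additive}

We first improve \eqref{eq:b}, keeping the notation of Appendix~\ref{app:test}.

\begin{lemma}\label{lem:b}
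If $f$ has degree at most $k$ and $\norm{f}=1$, then $b=\sum_i\E_i[s_ig_i]$ satisfies $\norm{b}\le\sqrt{(d+k)/m}$.
\end{lemma}

\begin{proof}
Put $h=\sum_i(s_i\cdot\E_ib)\,u_i$. Then
\[
\norm{b}^2=\sum_i\ip{\E_ib}{s_ig_i}=\ip{h}{f}\le\norm{h},
\]
so it suffices to prove that $\norm{h}^2\le(d+k)\norm{b}^2/m$. The diagonal terms of $\norm{h}^2$ sum to $\sum_i|u_i|^2\norm{\E_ib}^2/m\le d\norm{b}^2/m$.

For the other terms, define the random $m\times m$ matrices $H_i=\E_i[s_ib^\top]$. For $i\ne j$, \eqref{eq:swap} gives
\[
\E\big[(s_i\cdot\E_ib)(s_j\cdot\E_jb)\big]=\ip{\E_i[s_jb^\top]}{\E_j[bs_i^\top]}=\ip{H_j}{H_i^\top}.
\]
Let $K$ be the Gram matrix $(u_i\cdot u_j)_{i,j}$ with its diagonal set to zero. By \eqref{eq:u}, both the Gram matrix and its diagonal part lie between $0$ and the identity in the positive semidefinite order, so $\norm{K}_{\op}\le1$. The off-diagonal terms of $\norm{h}^2$ therefore sum to
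\[
\sum_{i,j}K_{ij}\ip{H_j}{H_i^\top}\le\sum_i\norm{H_i}^2\le\frac1m\sum_i\norm{\D_ib}^2\le\frac km\norm{b}^2 .
\]
The second inequality is Lemma~\ref{lem:facts}(c), applied to each coordinate of $b$. The third is Lemma~\ref{lem:facts}(a), which applies because $b=\sum_i\E_iz_i$ has degree at most $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Redefine $\rho=\sqrt{(d+k)/m}+k\sqrt\nu$, which is at most $\eps/6$ by hypothesis. The proof of Lemma~\ref{lem:test} used three properties of $\rho$, namely $\rho\le1/4$, $k\nu+k/m\le\rho^2$ and $\norm{b+c}\le\rho$. The first two still hold, and the third follows from Lemma~\ref{lem:b} and $\norm{c}\le k\sqrt\nu$. Hence Lemma~\ref{lem:power} applies with $\eta=\eps/2$, and $\Pr\{\norm{M}_{\op}>\eps\}\le d\,2^{-k}\le\delta$. By \eqref{eq:M}, this proves \eqref{eq:goal}.
\end{proof}

\end{document}
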